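# Skeleton Cuts: A Dimension-Free Comparison of Voronoi and Face Densities for Smooth Data and Separated Knots

Claude

*Autonomous unpublished manuscript*

## Abstract

Skeleton clustering joins two $k$-means centers, called knots, when they are the two nearest knots of an observation. The edge counts are easy to estimate in any dimension. We prove that they also carry geometric information in any dimension. For a sub-Gaussian density with a one-sided smoothness bound, and for any bounded, separated knots, the weight of every cut of the graph controls the density-weighted area of the corresponding surface. The part of the weight that comes from near ties is equivalent to that area. Apart from a small additive error, the factor lost is polynomial in $\log k$ and in the ratios of the length scales involved.

After knots with light cells are discarded, the comparison applies to every local minimum of the population $k$-means risk when the dimension is at least logarithmic. A weaker dimension-free bound holds at the local minima of every log-concave density. Finally, we show that skeleton clustering recovers connected clusters of arbitrary shape from Gaussian noise of level $\sigma$ at a gap of order $\sigma\sqrt{\log n}$, with a sample size nearly linear in the dimension. This last result assumes $d\ge\log n$, control of the diameter and small-ball mass of the signal, and knots that cannot be improved by relocating one of them.

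## 1 Introduction

In density-based clustering, two regions belong to different clusters when a surface of low density separates them (Hartigan, 1975). This notion allows clusters of any shape, but recovering them in general takes a sample that is exponentially large in the dimension (Chaudhuri and Dasgupta, 2010).

A practical response is to fit many prototypes and merge them (Peterson et al., 2018). The skeleton clustering of Wei and Chen (2024) runs $k$-means with a large $k$ and weights a pair of knots by the *Voronoi density*, which counts the observations having those two as their nearest knots. The method succeeds in their experiments with up to $1000$ noisy coordinates.

Their theory shows that, for fixed knots, the sample weights converge to the population weights. Their clustering guarantee then defines the true clusters through those same weights. It therefore leaves open whether the weights reflect the clusters of the distribution. They also pose the problem of handling knots that depend on the data and are only locally optimal.

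The two-nearest-knot graph has a longer history. It is the competitive Hebbian graph of Martinetz and Schulten (1994) and the edge set of the witness complex of de Silva and Carlsson (2004). Taşdemir and Merényi (2009) weight it by the same counts. Its reconstruction guarantees require knots that are dense in the support (see also Boissonnat et al., 2009), which takes exponentially many knots when every coordinate is noisy. Qiao et al. (2026) use this graph in a recent merging method, and their consistency theorem concerns a score on a fixed region. To our knowledge, no earlier result relates this graph to the geometry of the density with constants free of the dimension.

We supply such a relation by studying cuts of the graph. Summed over a cut, the *Face density* of Wei and Chen is the density-weighted perimeter of a union of Voronoi cells. Our results are as follows.

1. For smooth sub-Gaussian densities and bounded, separated knots, the Voronoi weight of every cut controls its perimeter. For fixed ratios of the length scales, the loss is polylogarithmic (Theorem 1).
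2. Once light knots are discarded, every local minimum of the population risk is bounded and separated, provided the dimension is at least logarithmic. For log-concave densities, all cuts have at least inverse-polynomial weight, with no condition on smoothness, covariance or dimension (Theorem 2).
3. Under the conditions of Theorem 1, the sample graph keeps almost all of a well-connected cluster in one component. Up to logarithms and shape parameters, $k$ fresh observations suffice, or $kd$ if the knots were fitted to the same sample (Theorem 3).
4. For connected shapes observed in high-dimensional Gaussian noise, with knots stable under single relocations, the whole procedure recovers the true clusters (Theorem 4).

The proof of Theorem 1 has two parts. A deterministic argument moves every point near a cut into the two-nearest-knot region of an edge of that cut, by a slight contraction toward the edge. Contraction by a factor $1-s$ multiplies volume by $(1-s)^d$, so the dimension would normally enter here. We show that polytopes with $O(k)$ facets lose probability as if the dimension were polylogarithmic in $k$.

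*Outline.* Section 2 recalls the method. Section 3 compares the two densities and treats local minima. Section 4 gives the clustering guarantees, and Section 5 discusses their limits. The proofs are in the appendices.

## 2 Skeleton Clustering Framework

Let $P$ have density $p$ on $\mathbb R^d$, and let $\hat P_n$ be the empirical measure of an i.i.d. sample. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

### 2.1 Knots Construction

Distinct knots $c_1,\dots,c_k$, $k\ge2$, have closed Voronoi cells $\mathbb C_j$ and risk
$$W=\int\min_j\|x-c_j\|^2\,dP(x).$$
Replacing $P$ by $\hat P_n$ gives $W_n$. We use two notions of optimality.

- The knots are a *local minimum* if no sufficiently small move of a single knot lowers $W$.
- They are *swap-stable* if no relocation of a single knot, to any point of $\mathbb R^d$, lowers $W_n$. This is the single-swap optimality of Kanungo et al. (2004), with every point as a candidate. Every global minimizer of $W_n$ is swap-stable.

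### 2.2 Edge Weight Construction

Let $A_{j\ell}$ be the set of points at which all other knots are strictly farther than both $c_j$ and $c_\ell$. Let $F_{j\ell}=\mathbb C_j\cap\mathbb C_\ell$. The Voronoi and Face densities are
$$S^{VD}_{j\ell}=\frac{P(A_{j\ell})}{\|c_j-c_\ell\|},\qquad S^{FD}_{j\ell}=\int_{F_{j\ell}}p,$$
where integrals over surfaces use $(d-1)$-dimensional measure.

A *cut* is a nonempty proper subset $U$ of the knot indices. Put
$$\mathrm{Vor}(U)=\sum_{j\in U,\ \ell\notin U}P(A_{j\ell}),\qquad \mathrm{Per}(U)=\sum_{j\in U,\ \ell\notin U}S^{FD}_{j\ell}.$$
Thus $\mathrm{Per}(U)$ is the integral of $p$ over the boundary of $\bigcup_{j\in U}\mathbb C_j$. We write $\widehat{\mathrm{Vor}}$ for the sample version of $\mathrm{Vor}$. The *near-tie part* $\mathrm{Vor}_t\le \mathrm{Vor}$ counts only the points of $A_{j\ell}$ with $\big|\|x-c_j\|^2-\|x-c_\ell\|^2\big|\le t$.

### 2.3 Knots Segmentation

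The *sample skeleton* joins $j$ and $\ell$ when $\hat P_n(A_{j\ell})>0$. Skeleton clustering applies single linkage to the similarities $\hat P_n(A_{j\ell})/\|c_j-c_\ell\|$ and stops at $S$ groups. Each point receives the label of its nearest knot.

## 3 Dimension-Free Theory of Edge Weights

### 3.1 Voronoi Density and Perimeter

We use the following conditions.

- **(D1)** (Smoothness) The density is positive, and $\log p(x)+\|x\|^2/(2\sigma^2)$ is convex.
- **(D2)** (Tails) For some $\kappa\ge1$ and all $v$, $\ \mathbb E e^{\langle v,X\rangle}\le e^{\kappa^2\sigma^2\|v\|^2/2}$.
- **(B)** (Knots) For some $L\ge\max\{2,\kappa,\log k\}$, we have $\|c_j\|\le L\sigma$ and $\|c_j-c_\ell\|\ge\sigma/L$ for all $j\ne\ell$.

Condition (D1) holds for any distribution convolved with $N(0,\sigma^2I)$. Condition (D2) places the mean at the origin and restricts only one-dimensional marginals. Neither condition limits the intrinsic dimension or requires log-concavity. Condition (B) can be checked on the output of any algorithm, and it does not ask the knots to be dense.

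**Theorem 1 (Cut Comparison).** *Assume (D1), (D2) and (B). Let $t=a_0\sigma^2L^{-10}$, where $a_0>0$ is a suitable absolute constant. Then, in every dimension and for every cut $U$,*
$$\sigma\,\mathrm{Per}(U)\le CL^{35}\{\mathrm{Vor}_t(U)+e^{-L}\},\qquad \mathrm{Vor}_t(U)\le CL^{35}\{\sigma\,\mathrm{Per}(U)+e^{-L}\}.$$
*In particular, the first inequality holds with $\mathrm{Vor}(U)$ in place of $\mathrm{Vor}_t(U)$.*

A weak cut of the skeleton therefore certifies a surface carrying little density. The second inequality needs the restriction to near ties, since $\mathrm{Vor}(U)=1$ whenever $k=2$.

### 3.2 Knots from Local Minima

**Theorem 2 (Local Minima).** *Take any local minimum with $k$ knots, and let $0<\varepsilon\le1/k$. Keep the knots with $P(\mathbb C_j)\ge\varepsilon$, and recompute the cells and weights.*

*(a) Assume (D1), (D2) and $d\ge\log(1/\varepsilon)$. Then the kept knots satisfy (B) with $L=C\kappa\log(1/\varepsilon)$.*

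*(b) Assume only that $p$ is log-concave. Then, in every dimension, every cut of the kept knots has $\mathrm{Vor}(U)\ge c\,\varepsilon^{27}$.*

The discarded cells have total mass at most $k\varepsilon$, and Wei and Chen already advise pruning of this kind. With $\varepsilon=k^{-2}$, part (a) gives Theorem 1 with a loss of $C(\kappa\log k)^{35}$.

By part (b) and a union bound, the skeleton of a fresh log-concave sample is connected with probability at least $1-2^{k}\exp(-cn\varepsilon^{27})$. This holds whatever the dimension and covariance.

**Remark 1.** Separation and local minimality are both needed. Take the four knots $(\pm\eta b,\pm b)$ with $b=\sqrt{2/\pi}$, and cut by the sign of the second coordinate. The two nearest knots lie on opposite sides exactly when $|x_2|<\eta|x_1|$.

Under $N(0,I_2)$, we have $\mathrm{Per}=(2\pi)^{-1/2}$, while $\mathrm{Vor}=(2/\pi)\arctan\eta\to0$ as $\eta\to0$. Under $N(0,\mathrm{diag}(\eta^2,1))$, these knots are a fixed point of Lloyd's algorithm with cells of mass $1/4$, yet $\mathrm{Vor}=(2/\pi)\arctan\eta^2$. So part (b) fails for general fixed points.

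## 4 Performance Guarantee for Voronoi Density

### 4.1 Connectivity within Clusters

Call a measure $Q$ an *$h$-connected cluster* if it has a continuous density $q\le p$ and
$$\int_{\partial A}q\ge h\min\{Q(A),Q(A^c)\}$$
for every finite union $A$ of full-dimensional polytopes. Polytopes may be unbounded. This definition does not involve the knots.

**Theorem 3 (No False Splits).** *Assume (D1), (D2) and $k\le n$. Put $\nu=k$ if the knots are independent of the sample, and $\nu=kd$ if they depend on it arbitrarily. With probability at least $1-1/n$, the following holds whenever the knots satisfy (B) with $L\ge\log n$. Every cut satisfies*
$$\sigma\,\mathrm{Per}(U)\le CL^{36}\{\widehat{\mathrm{Vor}}(U)+\nu/n\}.$$
*Moreover, every $h$-connected cluster has all but $CL^{36}\nu/(n\sigma h)$ of its mass in the cells of one component of the sample skeleton.*

By Theorem 2(a), this applies to every pruned local minimum in high dimension. There can be no matching guarantee against false merges at all local minima, because one knot may serve two distant clusters (Qian et al., 2022). Swap-stability excludes this.

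### 4.2 Recovery of Irregular Clusters

We now consider a model that mirrors the simulations of Wei and Chen.

- **(M)** (Noisy shapes) $X=Z+\sigma\xi$, where $\xi\sim N(0,I_d)$ is independent of $Z$. The support $M$ of $Z$ is a union of $S\ge2$ compact connected sets $M_s$ at mutual distances at least $\Delta$. Also $\mathbb P(\|Z-z\|\le\sigma)\ge\omega>0$ for every $z\in M$.

The true label of $X$ is the index $s$ with $Z\in M_s$. The sets $M_s$ need not be smooth or convex.

**Theorem 4 (Recovery).** *There is an absolute constant $C_*$ with the following property. Assume (M), put $L=\mathrm{diam}(M)/\sigma+1/\omega+\log n$, and suppose that*
$$\Delta\ge C_*\sigma\sqrt{\log n},\qquad d\ge\log n,\qquad k\ge L^{C_*}.$$
*Let the knots be swap-stable for a sample of size $n$. In each case below, with probability at least $1-4/n$, the resulting rule mislabels a new observation with probability at most $n^{-3}$, up to a permutation of the labels.*

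*(a) $n\ge k^4dL^{C_*}$, and skeleton clustering is run on the same sample exactly as in Section 2.3.*

*(b) $n\ge kdL^{C_*}$, and the skeleton is built from an independent second sample of size $n$. We keep the $S$ components whose cells contain the most observations of that sample, and label by the nearest kept knot. In this case the entire second sample is also labelled correctly.*

If the signal is uniform on smooth shapes of a fixed dimension $m$, then $\omega$ is of order $(\sigma/\mathrm{diam}\,M)^m$. So $L$ is polylogarithmic when $\mathrm{diam}(M)/\sigma$ is. A polylogarithmic $k$ then allows $d$ up to $n/\mathrm{polylog}(n)$. The reference rule $k=\sqrt n$ is covered by (b) for $d\le\sqrt n/\mathrm{polylog}(n)$.

Even for two point clusters, exact recovery requires $\Delta\gtrsim\sigma\sqrt{\log n}$, and at that gap it requires $d\lesssim n\log n$ (Ndaoud, 2022). So the gap in Theorem 4 has the optimal order, and the dimension allowed by a polylogarithmic $k$ is optimal up to logarithms. The guarantees of Arias-Castro (2011) for general shapes need the length of the noise vector to be smaller than the gap. Here that length is about $\sigma\sqrt d$ and may be far larger than $\mathrm{diam}(M)$. No dimension reduction step is used.

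## 5 Conclusion

For smooth sub-Gaussian data and bounded, separated knots, the Voronoi density controls perimeter with constants that do not involve the dimension. This ties skeleton clustering to clusters defined by the distribution itself.

Several limits remain. The exponents are large and unoptimized, so the bounds describe scaling and are not numerically useful at ordinary sample sizes. Theorem 2 concerns the population risk. For a Lloyd or Hartigan–Wong solution on a sample, condition (B) must be checked or enforced by discarding knots. We do not give an efficient algorithm for finding swap-stable knots. Finally, with $k=\sqrt n$ and a single sample, we control false splits but have not proved full recovery.

# Appendices

## A Geometric Lemmas

### A.1 Preliminaries

Under (D1) and (D2), we rescale so that $\sigma=1$. Let $\psi=\nabla\log p$, which exists almost everywhere. By (D1), for almost every $x$ and every $v$,
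$$p(x+v)\ge p(x)\exp\{\langle v,\psi(x)\rangle-\|v\|^2/2\}.\tag{1}$$
Integrating over $x$ gives $\mathbb Ee^{\langle v,\psi(X)\rangle}\le e^{\|v\|^2/2}$, so $\psi(X)$ is sub-Gaussian. Integrating over $v$ gives $p\le(2\pi)^{-d/2}$. Hence
$$\mathbb P(\|X-x\|\le r)\le\big(r\sqrt{e/d}\big)^d.\tag{2}$$

If $\mathbb Ee^{sY}\le e^{\kappa^2s^2/2}$ for all $s$, and $\mathbb P(A)\ge\varepsilon$ with $\varepsilon\le1/2$, then Jensen's inequality gives
$$\mathbb E(|Y|\mid A)\le C\kappa\sqrt{\log(1/\varepsilon)}.\tag{3}$$

The density is locally Lipschitz with integrable gradient. The divergence theorem therefore applies, on any polytope, to $p$ times a bounded Lipschitz field.

### A.2 Contracting a Polytope

**Lemma 1.** *Assume (D1) and (D2) with $\sigma=1$. Let $K$ be an intersection of at most $N\ge2$ closed half-spaces, let $z\in\mathbb R^d$, and let $m\ge2$ be an integer. Put $B=\kappa^2\log N+\|z\|^2$. If $0\le s\le c/(mB)$, then*
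$$P(K)\le5P\big((1-s)K+sz\big)+2e^{-m/3}.$$

For Gaussian measure, De et al. (2024) bound the derivative under dilation by $O(\log N)$ for polytopes containing the origin. We need a multiplicative bound that remains useful for very small sets. The use of normal cones below follows Nazarov (2003), and the volume count is in the spirit of the coding lemma of Paturi et al. (1999).

*Proof.* Let $\Pi_E$ be the orthogonal projection onto a subspace $E$ of dimension at most $J$. A $1/2$-net of its sphere gives $\mathbb P(\|\Pi_EX\|>u)\le5^Je^{-u^2/(8\kappa^2)}$, and the same bound holds for $\psi(X)$.

At most $N^J$ nonzero subspaces are spanned by $J$ or fewer normals of the half-spaces. By a union bound, there are an absolute $C_0\ge1$ and a set $G$ with $P(G^c)\le e^{-m}$ on which (1) holds and
$$\|\Pi_E(x-z)\|,\ \|\Pi_E\psi(x)\|\le\sqrt{C_0BJ}\tag{4}$$
for every $J\ge m$ and every such subspace.

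Put $s_0=1/(10C_0B)$ and $K'=(1-s_0)K+s_0z$. We may assume that $K$ is nonempty. Let $\pi(x)$ be the point of $K'$ nearest to $x$, and let $v(x)=x-\pi(x)$.

Space is partitioned into finitely many pieces, each the sum of the relative interior of a face of $K'$ and the normal cone of that face. Let $J(x)$ be the dimension of this cone. Its span has a basis of $J(x)$ normals. For $\theta>-1$, the map $T_\theta(x)=x+\theta v(x)$ is a bijection of each piece, with Jacobian $(1+\theta)^{J(x)}$.

Take $x\in K\cap G$ and put $J^+=\max\{J(x),m\}$. Since $x-s_0(x-z)\in K'$, the nearest-point property gives $\|v\|^2\le s_0\langle v,x-z\rangle$. By (4), $\|v\|\le s_0\sqrt{C_0BJ^+}$. Thus $|\langle v,\psi\rangle|$ and $\|v\|^2/2$ are both at most $J^+/10$. By (1),
$$p(T_\theta x)\ge p(x)e^{-|\theta|J^+/5}\qquad(|\theta|\le1).$$

First take $\theta=1$. A change of variables gives
$$1\ge\int_{K\cap G\cap\{J>m\}}(2e^{-1/5})^{J}\,p.$$
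Hence $P(K\cap G\cap\{J>m\})\le e^{-m/3}$.

Next take $\theta=-s/s_0$, with $s\le s_0/m$. By convexity, $T_\theta$ maps $K$ into $(1-s)K+sz$. On $K\cap G\cap\{J\le m\}$, its Jacobian is at least $(1-1/m)^m\ge1/4$, and the density ratio is at least $e^{-1/5}$. Since $4e^{1/5}<5$, the lemma follows. ∎

### A.3 Covering a Cut

Fix a cut $U$ and $t>0$, and put
$$f(x)=\min_{j\in U}\|x-c_j\|^2-\min_{\ell\notin U}\|x-c_\ell\|^2.$$
Let $B_{j\ell}$ consist of the points $y\in A_{j\ell}$ such that $\big|\|y-c_j\|^2-\|y-c_\ell\|^2\big|\le t$ and the orthogonal projection of $y$ onto the bisector of $c_j,c_\ell$ lies in $F_{j\ell}$. Up to a null set, $B_{j\ell}$ is an intersection of at most $3k$ closed half-spaces.

**Lemma 2.** *Suppose that all distances between knots lie in $[D/\rho,D]$. For each $j\in U$ and $\ell\notin U$, there is a family of at most $C\rho^{11}$ maps*
$$T(x)=(1-s)x+sz,\qquad z\in[c_j,c_\ell],\quad 0<s<1,\quad s\le100\rho^4t/D^2,$$
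*such that the sets $T^{-1}(B_{j\ell})$, over all these pairs and maps, cover $\{|f|\le t\}$.*

*Proof.* Rescale so that $D=1$, and fix $x$ with $|f(x)|\le t$. Put
$$e_i=\big(\|x-c_i\|^2-\min_r\|x-c_r\|^2\big)/t\ge0.$$
Each side of the cut has an index with $e_i\le1$.

**Choice of the edge.** For $z\in\mathbb R^d$ and $\mu>0$, define
$$\phi_i=\mu e_i+\|z-c_i\|^2,\qquad w(\mu)=\mu^{1/2}+\mu^{-1/2}.$$
Minimize $w(\mu)\max\{\phi_j,\phi_\ell\}$ over $z$, $\mu$, $j\in U$ and $\ell\notin U$. The minimum is attained, because $\max\{\phi_j,\phi_\ell\}\ge\|c_j-c_\ell\|^2/4\ge\rho^{-2}/4$. Fix a minimizer and write $H=\max\{\phi_j,\phi_\ell\}$.

Taking $\mu=1$, two indices with $e_i\le1$, and their midpoint shows that the minimum is at most $5/2$. Also, the objective increases in $\mu$ on $[1,\infty)$. Hence
$$H\le5/4,\qquad \rho^{-4}/100\le\mu\le1.$$

At a minimum of the larger of two smooth functions, some convex combination of the active gradients vanishes. So there are weights $\theta$ and $1-\theta$, supported on the active indices, with
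$$z=\theta c_j+(1-\theta)c_\ell,\qquad \mu\{\theta e_j+(1-\theta)e_\ell\}=qH,\qquad q=\frac{1-\mu}{2(1+\mu)}\le\frac12.$$
Since $H=\theta\phi_j+(1-\theta)\phi_\ell$, it follows that
$$\theta(1-\theta)\|c_j-c_\ell\|^2=(1-q)H\ge\|c_j-c_\ell\|^2/8.\tag{5}$$
Thus $\theta$ and $1-\theta$ are at least $1/8$, and $\phi_j=\phi_\ell=H$.

**Margin to the other knots.** We claim that $\gamma=\phi_i-H\ge c\rho^{-4}$ for all $i\ne j,\ell$. By symmetry, take $i\in U$. Place the origin at $c_\ell$, and write $a=c_j$ and $b=c_i$, so that $z=\theta a$. For $|\eta|\le1/2$ and $u\perp b$, consider
$$\mu'=(1-\eta)\mu,\qquad z'=(1-\eta)z+\eta b/2+u.$$
We have $\mu e_\ell=H-\|z\|^2$, and (5) reads $\langle z,a-z\rangle=(1-q)H$. Expanding with these identities gives the new values
$$\phi_\ell'=(1-q\eta)H+\eta\langle z,b-a\rangle+2\langle z,u\rangle+\|z'-z\|^2,\qquad \phi_i'=\phi_\ell'+(1-\eta)\gamma.$$
The pair $(i,\ell)$ is admissible in the minimization, so
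$$\max\{\phi_i',\phi_\ell'\}\ge H\frac{w(\mu)}{w(\mu')}=H\sqrt{1-\eta}\,\frac{1+\mu}{1+\mu-\eta\mu}\ge(1-q\eta)H-C\eta^2.$$
Since $\|z\|,\|b\|\le1$, we obtain
$$\tfrac32\max\{\gamma,0\}\ge-\eta\langle z,b-a\rangle-2\langle z,u\rangle-C(\eta^2+\|u\|^2).$$

Let $a^\perp$ be the component of $a$ orthogonal to $b$. Choose $\eta=-c\langle a,b-a\rangle$ and $u=-ca^\perp$ with $c$ small. Since $\theta\ge1/8$,
$$\max\{\gamma,0\}\ge c\{\langle a,b-a\rangle^2+\|a^\perp\|^2\}.$$
Now $\|a^\perp\|\ge\|a\wedge b\|=\|a\wedge(b-a)\|$. By Lagrange's identity, the expression in braces is at least $\|a\|^2\|b-a\|^2\ge\rho^{-4}$. This proves the claim.

**Rounding.** Put $\lambda=t/\mu\in[t,100\rho^4t]$, $\alpha=\lambda\theta$ and $\beta=\lambda(1-\theta)$. Define
$$y=\frac{x+\alpha c_j+\beta c_\ell}{1+\alpha+\beta},\qquad \Phi_i=\|x-c_i\|^2+\alpha\|c_j-c_i\|^2+\beta\|c_\ell-c_i\|^2.$$
Up to terms independent of $i$, $\Phi_i$ equals both $\lambda\phi_i$ and $(1+\alpha+\beta)\|y-c_i\|^2$. The second identity holds for any $\alpha,\beta\ge0$.

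Round $\alpha/t$ and $\beta/t$ down to integer powers of $1+\zeta$, where $\zeta=c'\rho^{-5}$ and $c'$ is small. Both lie in $[1/8,100\rho^4]$, so at most $C\rho^{11}$ rounded pairs can occur. Each difference $\Phi_i-\Phi_r$ changes by at most $\zeta\lambda$.

After rounding, $|\Phi_j-\Phi_\ell|\le\zeta\lambda\le t$, and all other $\Phi_i$ exceed these two by at least $(c\rho^{-4}-\zeta)\lambda$. Projecting $y$ onto the bisector changes each difference of the numbers $(1+\alpha+\beta)\|y-c_i\|^2$ by at most $\rho\zeta\lambda$. For small $c'$, the projection therefore lies in $F_{j\ell}$. Hence $y\in B_{j\ell}$, and $x\mapsto y$ is a map of the required form. ∎

## B Proofs

### B.1 Proof of the Cut Comparison (Theorem 1)

Set $\sigma=1$, and apply Lemma 2 with $D=2L$ and $\rho=2L^2$. Its maps have $s\le400a_0L^{-4}$ and $\|z\|\le L$. For small $a_0$, Lemma 1 applies to each $T^{-1}(B_{j\ell})$ with $N=3k$ and $m=\lceil9L\rceil$. Since $k^2\le e^{2L}$,
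$$P(|f|\le t)\le CL^{22}\Big\{\sum_{j\in U,\ \ell\notin U}P(B_{j\ell})+e^{-L}\Big\}.\tag{6}$$
The regions $A_{j\ell}$ are disjoint, so the definitions give
$$\sum_{j\in U,\ \ell\notin U}P(B_{j\ell})\le\mathrm{Vor}_t(U)\le P(|f|\le t).\tag{7}$$

**First inequality.** Let $\chi=(1-|f|/t)_+$. It equals $1$ on the faces of the cut, and $\|\nabla\chi\|\le4L/t$. Apply the divergence theorem to $\chi p\,c_j$ on $\mathbb C_j$ and sum over $j$:
$$\sum_{j<\ell}\|c_j-c_\ell\|\int_{F_{j\ell}}\chi p=-\sum_j\int_{\mathbb C_j}\langle c_j,\nabla\chi+\chi\psi\rangle\,p.$$
The variable $Y=\max_j|\langle c_j,\psi(X)\rangle|/L$ has $\mathbb P(Y>u)\le2ke^{-u^2/2}$, so $\mathbb E(Y-3L)_+\le Ce^{-L}$. Therefore
$$\mathrm{Per}(U)/L\le(4L^2/t+3L^2)\,P(|f|\le t)+CLe^{-L}.$$
Thus $\mathrm{Per}(U)\le CL^{13}\{P(|f|\le t)+e^{-L}\}$. Combining this with (6) and (7) gives the first inequality.

**Second inequality.** A point $x\in B_{j\ell}$ lies within $tL/2$ of its projection $x'\in F_{j\ell}$. Let $u$ be the unit normal of the bisector. If $|\langle u,\psi(x)\rangle|\le3L$, then (1) gives $p(x)\le e\,p(x')$. Integrating along normal segments,
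$$P(B_{j\ell})\le e\,tL\,S^{FD}_{j\ell}+2e^{-9L^2/2}.$$
Insert this in (6) and use (7). ∎

### B.2 Proofs for Local Minima (Theorem 2)

Until the knots are pruned, cells refer to the original configuration. Fix $j$, and write $P_j=P(\mathbb C_j)$, $y=x-c_j$ and
$$g_j(x)=\min_{\ell\ne j}\|x-c_\ell\|^2-\|x-c_j\|^2.$$
Moving $c_j$ by $v$ changes $W$ by at most $\int_{\mathbb C_j}\min\{\|v\|^2-2\langle y,v\rangle,\,g_j\}\,p$. Hence $c_j$ is the centroid of its cell when $P_j>0$. Adding the bounds for $v=\pm\tau\theta$, with $\theta$ a unit vector, gives for small $\tau>0$
$$\int_{\mathbb C_j}\big(2\tau|\langle y,\theta\rangle|-g_j\big)_+\,p\le2\tau^2P_j.\tag{8}$$
This is a weak form of positivity of the Hessian computed by Pollard (1982). Qian et al. (2022) also use perturbations of this kind.

**Part (a).** Set $\sigma=1$, let $P_j\ge\varepsilon$, and put $\Lambda=\log(1/\varepsilon)$. By (3), $\|c_j\|\le C\kappa\sqrt\Lambda$. It remains to prove separation.

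Let $h_\ell=\|c_\ell-c_j\|/2$ and $u_\ell=(c_\ell-c_j)/(2h_\ell)$. The cones joining $c_j$ to the faces $F_{j\ell}$ lie in $\mathbb C_j$ and have disjoint interiors. Parametrize one of them by $x=(1-s)x'+sc_j$ with $x'\in F_{j\ell}$. Then $g_j(x)\le4h_\ell^2s$, and the volume element is $(1-s)^{d-1}h_\ell\,ds\,dx'$.

Substitute $s=\tau s'$ in (8), divide by $\tau^2$, and apply Fatou's lemma as $\tau\to0$. Summing over an orthonormal basis of directions $\theta$ gives
$$\sum_{\ell\ne j}\frac1{2h_\ell}\int_{F_{j\ell}}\|y\|^2p\le2dP_j.\tag{9}$$

Take $R=C\kappa\sqrt\Lambda$ and $r=c\sqrt d$, and define the $C$-Lipschitz function
$$\chi=\min\big\{1,\ (R-\max_\ell\langle y,u_\ell\rangle)_+,\ (\|y\|/r-1)_+\big\}.$$
By (D2), (2), $k\le1/\varepsilon$ and $d\ge\Lambda$, the constants can be chosen so that $P(\chi<1)\le\varepsilon/4$. The function $\chi$ vanishes where $\|y\|\le r$ and on every face with $h_\ell\ge R$. So (9) gives
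$$\int_{\partial\mathbb C_j}\chi p\le4RdP_j/r^2\le CRP_j.$$

Fix $\ell\ne j$. On $\mathbb C_j$, the function $g=h_\ell-\langle y,u_\ell\rangle$ is nonnegative with conditional mean $h_\ell$. By Markov's inequality, $\mathbb C_j\cap\{g<4h_\ell,\ \chi=1\}$ has mass at least $P_j/2$. Apply the divergence theorem to $(1-g/(4h_\ell))_+\,\chi p\,u_\ell$ on $\mathbb C_j$. Together with (3), it gives
$$\frac{P_j}{8h_\ell}\le\int_{\partial\mathbb C_j}\chi p+CP_j+\int_{\mathbb C_j}|\langle u_\ell,\psi\rangle|\,p\le CRP_j.$$
Hence $h_\ell\ge c/R$, and (B) follows.

**Part (b).** We use the following facts about log-concave distributions (Kannan et al., 1995; Lovász and Vempala, 2007).

- Marginals and restrictions to convex sets are log-concave.
- A one-dimensional density with variance $1$ is at most $1$.
- A half-space containing the centroid has probability at least $1/e$.
- Any measurable partition $E_1,E_2,E_3$ satisfies $P(E_3)\ge c\,\mathrm{dist}(E_1,E_2)P(E_1)P(E_2)/(\mathbb E\|X-\mathbb EX\|^2)^{1/2}$.

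Normalize the mean to $0$ and the largest variance to $1$, attained in a direction $\theta$. By Cauchy–Schwarz, kept knots have norm at most $\varepsilon^{-1/2}$.

*Separation.* Take kept knots with $P_\ell\ge P_j$, at distance $\delta\le a:=\varepsilon/100$. Let $H=\{\langle y,\theta\rangle\ge a\}$. The first three facts give $P(\mathbb C_j\cap H)\ge P_j/3$ and $P(\mathbb C_\ell\cap H)\ge P_\ell/3$.

Since $g_j$ is concave, $m(s)=P(H\cap\{g_j\ge-s\})$ is log-concave in $s$. On $\mathbb C_\ell$, the function $-g_j$ is nonnegative with conditional mean $\delta^2$. By Markov's inequality,
$$m(6\delta^2)\ge m(0)+P_\ell/6\ge\tfrac76m(0).$$
Log-concavity then gives $m(-s)\le m(0)(7/6)^{-s/(6\delta^2)}$ for $s>0$. Restricting (8) to $H\cap\{g_j<\tau a\}$ gives
$$\tau a\{m(0)-m(-\tau a)\}\le2\tau^2P_j.$$
Letting $\tau\to0$ yields $\delta\ge ca$. So the kept knots are $c\varepsilon$-separated.

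*Contraction.* Now prune, and project onto the span of the kept knots, which has dimension $d'\le1/\varepsilon$. The projection preserves the ranking of these knots by distance. Let $\bar p$ be the marginal density, and let $V=\log(\sup\bar p/\bar p)$, a nonnegative convex function. For every measurable $K$, log-concavity gives
$$P\big((1-s)K+sz\big)\ge(1-s)^{d'}e^{-sV(z)}\int_Ke^{sV}\bar p.\tag{10}$$
Take $K$ to be the whole space, let $V(z)\to0$, apply Jensen's inequality, and let $s\to0$. This shows that $\mathbb EV\le d'$.

Each kept knot is a conditional mean on an event of probability at least $\varepsilon$. So $V\le d'/\varepsilon\le\varepsilon^{-2}$ at the kept knots and on the segments between them. For such $z$ and $s\le\varepsilon^2$, (10) gives $P((1-s)K+sz)\ge cP(K)$.

Apply Lemma 2 with $D=2\varepsilon^{-1/2}$, $\rho=C\varepsilon^{-3/2}$ and $t=c\varepsilon^7$. It gives
$$P(|f|\le t)\le C\varepsilon^{-33/2}\,\mathrm{Vor}(U).$$

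*Isoperimetry.* Each side of the cut has mass at least $\varepsilon$. So either $P(|f|\le t)\ge\varepsilon/2$, or both $\{f<-t\}$ and $\{f>t\}$ have mass at least $\varepsilon/2$. These two sets are at distance at least $t/D$, and the marginal has total variance at most $1/\varepsilon$. In either case $P(|f|\le t)\ge c\varepsilon^{10}$. Hence $\mathrm{Vor}(U)\ge c\varepsilon^{27}$. ∎

### B.3 Proof of Connectivity within Clusters (Theorem 3)

We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). If a class of sets has at most $\mathcal N$ traces on any $2n$ points, then with probability at least $1-1/n$ all of its members satisfy
$$P(A)\le2\hat P_n(A)+e_n,\qquad \hat P_n(A)\le2P(A)+e_n,\qquad e_n=C\log(n\mathcal N)/n.\tag{11}$$

For fixed knots, take the class of unions of cells and of the regions $\bigcup_{j\in U,\ell\notin U}A_{j\ell}$. It has at most $2^{k+1}$ members.

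For arbitrary knots, take these sets over all configurations. For later use, add all intersections of at most $k$ open or closed half-spaces. A trace is determined by a subset of indices and the signs of at most $2nk^2$ linear forms in $k(d+1)$ parameters. So $\log\mathcal N\le Ckd\log n$.

In both cases $e_n\le C\nu\log n/n$. Theorem 1 and (11) now give the first claim.

If a cut $U$ is a union of components, then $\widehat{\mathrm{Vor}}(U)=0$. So one of its sides has $Q$-mass at most $\eta=CL^{36}\nu/(n\sigma h)$. If $Q$ has total mass at most $3\eta$, there is nothing to prove. Otherwise some component has mass above $\eta$: if not, adding components one at a time would produce a cut with mass above $\eta$ on both sides. The complement of that component has mass at most $\eta$. ∎

### B.4 Proof of Recovery (Theorem 4)

Set $\sigma=1$ and $\mathbb EX=0$. Then (D1) holds, and Hoeffding's lemma gives (D2) with $\kappa\le L$. The constants $C,c$ below do not depend on $C_*$, which is taken large enough at each use.

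**The clusters are well connected.** Let $Q_s(A)=\mathbb P(X\in A,\ Z\in M_s)$. For a finite union $A$ of polytopes, put $G(z)=\mathbb P(z+\xi\in A)$. By the Gaussian isoperimetric inequality (Borell, 1975), the perimeter of $A$ under $N(z,I)$ is at least $\sqrt{2/\pi}\min\{G(z),1-G(z)\}$.

If $G$ stays on one side of $1/2$ on $M_s$, averaging bounds the $Q_s$-perimeter below by $c\min\{Q_s(A),Q_s(A^c)\}$. Otherwise, connectedness gives $z\in M_s$ with $G(z)=1/2$. Since $G$ is $0.4$-Lipschitz, $\min\{G,1-G\}\ge0.1$ within distance $1$ of $z$. The perimeter is then at least $c\omega$. Thus $Q_s$ is $c\omega$-connected.

**The knots satisfy (B).** The relocation argument here is modelled on those for optimal quantizers in fixed dimension (Gruber, 2004; Choksi and Lu, 2020). With probability at least $1-2/n$, the first sample has three properties.

- The bounds (11) hold with $\nu=kd$.
- All distances between observations are at least $c\sqrt d$. This follows from (2) and $d\ge\log n$.
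- The mean of any $m$ of the noise vectors has norm at most $\sqrt{d/m}+\sqrt{8\log n}$. This follows from Gaussian concentration and a union bound over at most $n^m$ subsets for each $m$.

Assign each observation to a nearest knot. Let $n_j$ be the cell sizes, and let $n_*\ge n/k$ be the largest, with knot $c_*$. By swap-stability, each cell is nonempty and its knot is its mean.

All but at most one observation in the largest cell lie at distance at least $c\sqrt d$ from $c_*$. Averaging over directions gives a unit vector $\theta$ with $\sum|\langle X_i-c_*,\theta\rangle|\ge\tau n_*$, where the sum is over that cell and $\tau>0$ is absolute. For one choice of sign, a new knot at $c_*\pm\tau\theta$ lowers the total cost of that cell by at least $\tau^2n_*/2$.

Removing another knot $c_j$ and sending its observations to $c_\ell$ costs $n_j\|c_j-c_\ell\|^2$. So swap-stability gives
$$n_j\|c_j-c_\ell\|^2\ge cn_*\qquad(c_j\ne c_*,\ \ell\ne j).\tag{12}$$
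In particular, the knots are $c$-separated.

The third property gives $\|c_j\|\le CL+\sqrt{d/n_j}$. Taking $c_\ell=c_*$ in (12) yields $cn_*\le C(n_jL^2+d)$. Since $n\ge kdL^{C_*}$, and some $n_j$ is at most $n/k$, we obtain
$$n_j\ge\frac{cn}{kL^2},\qquad \|c_j\|\le CL,\qquad n_*\le\frac{CL^2n}{k}.\tag{13}$$
Thus (B) holds with $CL$ in place of $L$.

**The knots cover the signal twice.** Put $b=\sqrt{10\log n}$. Given a fixed set of at most $k+1$ points, call a new observation *typical* if $|\langle\xi,a-Z\rangle|\le b\|a-Z\|$ for each point $a$ in the set. Conditionally on $Z$, this fails with probability at most $n^{-3}$. For a typical observation and points $a,a'$ of the set at distances $r,r'$ from $Z$,
$$\|X-a\|^2-\|X-a'\|^2\ge(r+r')(r-r'-2b).\tag{14}$$

Suppose that some $z\in M$ has no knot within $2b+3$. Apply (14) to the knots and $z$, on the event $\|Z-z\|\le1$. It shows that the polytope
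$$\{x:\|x-c_j\|^2\ge\|x-z\|^2+1\ \text{ for all }j\}$$
has probability at least $\omega/2$. By (11), it contains at least $n\omega/8$ observations. Moving the knot of a smallest cell to $z$ then changes $nW_n$ by at most $CL^2n/k-n\omega/8<0$, a contradiction.

So some knot lies within $2b+3$ of $z$. If all the others were farther than $4b+5$ from $z$, then (14) and (11) would put at least $n\omega/8$ observations in the interior of its cell. This contradicts (13). Hence every $z\in M$ has two knots within $4b+5$.

Let $\mathcal C_s$ be the set of knots at distance less than $\Delta/2$ from $M_s$. These sets are disjoint, and we may assume $8b+6<\Delta/2$. By (14), a typical observation with $Z\in M_s$ has its two nearest knots within $6b+5$ of $Z$. Both therefore lie in $\mathcal C_s$.

**Part (a).** By (11) and (13), every cell has probability at least $c/(kL^2)$, which far exceeds $n^{-3}$. So every knot lies in some $\mathcal C_s$, and its cell has $Q_s$-mass at least $c/(kL^2)$.

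Let $U$ be a nonempty proper subset of $\mathcal C_s$. Since $Q_s$ is $c\omega$-connected, $\mathrm{Per}(U)\ge c/(kL^3)$. Theorem 3 gives $\widehat{\mathrm{Vor}}(U)\ge c/(kL^{39})$. Hence some edge leaving $U$ has sample Voronoi density at least $c/(k^3L^{40})$.

On the other hand, $\mathrm{Vor}(\mathcal C_s)\le n^{-3}$. By (11) and separation, every edge between different groups has sample Voronoi density at most $Ckd\log n/n$. This is smaller than $c/(k^3L^{40})$ when $n\ge k^4dL^{C_*}$.

At a threshold between these two values, the components are exactly $\mathcal C_1,\dots,\mathcal C_S$. Single linkage returns these groups, and it labels every typical observation correctly.

**Part (b).** Condition on the first sample. With probability at least $1-2/n$, the second sample satisfies (11) with $\nu=k$, and all of its observations are typical. Every edge then lies inside one $\mathcal C_s$.

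By Theorem 3, some component $\Gamma_s$ carries all but $\eta=CL^{37}k/n$ of the mass of $Q_s$. This mass is at least $\omega$, and all but $n^{-3}$ of it lies in cells of $\mathcal C_s$. So $\Gamma_s\subseteq\mathcal C_s$.

By (11), the cells of each $\Gamma_s$ have sample mass at least $\omega/4$. All other components together have sample mass at most $2S\eta+e_n<\omega/4$, because $S\le1/\omega$. Thus the procedure keeps exactly $\Gamma_1,\dots,\Gamma_S$.

Fix $z\in M_s$. The event $\|Z-z\|\le1$ has probability at least $\omega>\eta+n^{-3}$. So it contains a typical observation whose nearest knot is in $\Gamma_s$. Hence $\Gamma_s$ has a knot within $6b+6$ of $z$.

By (14), every typical observation with $Z\in M_s$ has its nearest kept knot within $8b+6<\Delta/2$ of $Z$. That knot lies in $\mathcal C_s$, and hence in $\Gamma_s$. All typical observations, including the whole second sample, are labelled correctly. ∎
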